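\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsthm}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\K}{\mathcal K}
\newcommand{\D}{\mathcal D}
\newcommand{\E}{\mathcal E}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\essinf}{ess\,inf}

\begin{document}
\title{Localized Stabilization of Continuity Equations Without a Gain Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kitsos and Manchester stabilized the continuity equation in \(L^2\) by localized damping, assuming that all relevant characteristics are uniformly damped and that the gain exceeds a threshold set by the compression of the flow. We weaken the first hypothesis to a condition that is necessary and sufficient for their feedback to work at some gain: characteristics that avoid the actuator must expand volume. We then remove the threshold by adding an arbitrarily small localized diffusive flux. This step assumes uniformly Lipschitz coefficients, a closed invariant support family containing the actuator, and either the original damping condition or a divergence that is uniformly continuous in space. For a fixed connected actuator, the diffusive flux alone stabilizes all errors of zero mass, at every positive gain. Under further regularity assumptions, we determine the supremum of the decay rates of all localized controls of bounded cost, and the expansion condition becomes necessary for all of them. We also prove input-to-state stability (ISS) estimates. For targets supported in a connected actuator region, we give a dynamic feedback whose flux stays in that region and which preserves mass and positivity.
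\end{abstract}

\section{Introduction}
When a hyperbolic equation is actuated only on a subregion, its decay is limited by the trajectories that stay away from that subregion. For waves, this is expressed by the geometric control condition \cite{BLR}, which can be relaxed for smoother data when the undamped rays are sufficiently unstable \cite{Schenck}. For the continuity equation there is a second effect, because compression and expansion of the flow change the \(L^2\) norm of a density.

Our starting point is the main theorem of Kitsos and Manchester \cite[Thm.~IV.1]{KM}. Their feedback produces a damping term \(-\kappa\sigma e\) in the equation for the error \(e\), where \(\sigma\ge0\) localizes the actuator. They assume that \(\sigma\) has integral at least \(m_T>0\) along every relevant characteristic on every time window of length \(T\). They also assume the gain condition
\begin{align}
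2\kappa m_T>M^-T,\label{eq:KMgain}
\end{align}
where \(M^-\) bounds the negative part of the divergence of the velocity. The squared \(L^2\) norm of the error then decays at the rate \(2\kappa m_T/T-M^-\). This feedback changes the total mass, and the flux that realizes it need not be localized. Realization under positivity, mass and flux constraints is listed in \cite{KM} as an open question.

Several other lines of work are related. Controllability and trajectory stabilization by localized velocities were obtained under crossing conditions in \cite{DMR,PR}, and localized damping of ergodic flows was studied in \cite{AH}. A flux proportional to the gradient of the error was used for swarms in \cite{EA,ECB}, with actuation on the whole domain and no drift. Kinetic equations with localized collisions were treated in \cite{HKL,EM,DHHM}. Among these, \cite{DHHM} covers localized diffusion in the velocity variable and is the closest in structure to our closed loop. There the transport preserves a known equilibrium, so that a natural energy is nonincreasing. No such energy is available for a general compressible, time-dependent flow. Time-dependent drifts with diffusion acting everywhere were considered in \cite{Porretta}.

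We introduce an exponent \(\Lambda\), the worst rate of volume expansion along characteristics that avoid the actuator. The damping condition of \cite{KM} is the extreme case \(\Lambda=+\infty\). We prove four results. First, under the standing assumptions of \cite{KM}, we compute the exact decay rate of their feedback and show that some gain stabilizes if and only if \(\Lambda>0\) (Theorem~\ref{thm:prop}). Second, in our main result, we add the flux \(-\nu\sigma^2\nabla e\) and obtain exponential stability for \emph{all} \(\kappa,\nu>0\) (Theorem~\ref{thm:main}). Here the coefficients are uniformly Lipschitz, the support family is closed and contains the actuator, and either \(\Lambda=+\infty\), or \(\Lambda>0\) and the divergence is uniformly continuous in space. Under the damping condition of \cite{KM}, every rate below \(2\kappa m_T/T\) is reached for small \(\nu\), so the loss \(M^-\) disappears. For a fixed connected actuator and errors of zero mass, one may take \(\kappa=0\), and the feedback is then a local, mass-conserving flux. Third, if in addition the divergence is uniformly continuous in space, \(\sqrt\sigma\) is Lipschitz and the support family is nowhere thin, then no localized control of bounded cost has a rate above \(\Lambda\) (Theorem~\ref{thm:converse}). Fourth, for targets supported in a connected Lipschitz actuator region, the rates obtained with \(\kappa>0\) are realized by a flux confined to that region which preserves mass and positivity (Theorem~\ref{thm:flux}).

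The proofs draw on known techniques. Formulas for the growth of weighted composition operators, including their expression through invariant measures, are classical \cite{CL,KL}, and Proposition~\ref{prop:measures} and Theorem~\ref{thm:prop} are elementary statements of this kind. Passing from \(L^1\) to \(L^2\) by Nash's inequality goes back to \cite{Nash}; see \cite{KMN} for Fokker--Planck equations with general drift. For \(\kappa=0\) we follow the Doeblin--Harris scheme of \cite{HM,CM}. Doeblin's method was combined with geometric control in \cite{EM}.

Section~\ref{sec:model} describes the closed loop and proves its well-posedness. Section~\ref{sec:geometry} defines \(\Lambda\) and relates it to Lyapunov weights. Section~\ref{sec:stab} contains the stability theorems, the converse and the ISS estimate. Section~\ref{sec:flux} treats the constraints, and Section~\ref{sec:example} gives an example.

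\paragraph*{Notation}
The norm of \(L^p(\Omega)\) is \(\|\cdot\|_p\), and \(\|\cdot\|:=\|\cdot\|_2\). Integrals with no indicated domain or measure are Lebesgue integrals over \(\Omega\). For \(A\subset\Omega\), \(|A|\) is its measure, and \(L^2(A)\) is the space of functions in \(L^2(\Omega)\) that vanish a.e.\ outside \(A\). A function is \emph{balanced} if its integral is zero. We put \(f_\pm:=\max\{\pm f,0\}\) and \(D_u:=\partial_t+u\cdot\nabla\).

\section{Problem Setting}\label{sec:model}
This section fixes the feedback, the hypotheses and the notion of solution.

As in \cite{KM}, a density on \(\Omega\subset\R^m\) obeys
\begin{align}
\partial_t\rho+\nabla\cdot(\rho u+J_d)=w,\label{eq:rho}
\end{align}
with a given velocity \(u\), a control flux \(J_d\) and a perturbation \(w\). For a target \(\rho^\star\in L^2(\Omega)\), let \(e:=\rho-\rho^\star\). Given gains \(\kappa,\nu\ge0\), we prescribe
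\[
\nabla\cdot J_d=\kappa\sigma e-\nabla\cdot(\rho^\star u+\nu\sigma^2\nabla e).
\]
The closed loop is
\begin{align}
\partial_te+\nabla\cdot(ue)=\nu\nabla\cdot(\sigma^2\nabla e)-\kappa\sigma e+w,\label{eq:cl}
\end{align}
with no flux through \(\partial\Omega\). The active region is \(V(t):=\{x\in\Omega:\sigma(t,x)>0\}\).

\begin{remark}
The choice \(\nu=0\) is the feedback of \cite{KM}. For \(\kappa=0\), the flux is explicit:
\begin{align}
J_d=-\rho^\star u-\nu\sigma^2\nabla e.\label{eq:fick}
\end{align}
It conserves mass, requires no elliptic solver, and vanishes outside \(V(t)\) whenever \(\rho^\star\) does. For \(\kappa>0\), the term \(\kappa\sigma e\) exchanges mass with the exterior. Section~\ref{sec:flux} replaces it by a conservative mechanism.
\end{remark}

The first assumption is the setting of \cite{KM}, with \(\sigma\) normalized. It is in force throughout.

\begin{assumption}\label{ass:basic}
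The domain \(\Omega\) is bounded and of class \(C^2\). The field \(u\in L^\infty_{\rm loc}(\R_{\ge0};W^{1,\infty}(\Omega;\R^m))\) is tangent to \(\partial\Omega\), and \(M:=\|\nabla\cdot u\|_{L^\infty(\R_{\ge0}\times\Omega)}<\infty\). The function \(\sigma\) is measurable with values in \([0,1]\). Let \(X(s;t,x)\) be the flow of \(u\), with \(X(t;t,x)=x\). The \emph{support family} consists of measurable sets \(\K(t)\subset\Omega\) of positive measure with \(X(t;s,\K(s))\subset\K(t)\) for \(t\ge s\ge0\).
\end{assumption}

The second is needed whenever \(\nu>0\).

\begin{assumption}\label{ass:lip}
The functions \(u(t,\cdot)\) and \(\sigma(t,\cdot)\) are bounded in \(W^{1,\infty}\), uniformly in \(t\ge0\). Each \(\K(t)\) is relatively closed in \(\Omega\) and contains \(V(t)\).
\end{assumption}

The last inclusion reflects the fact that diffusion spreads the error over the active region. The family \(\K(t)\equiv\Omega\) is always allowed.

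Let \(F\) and \(g\) be square integrable on bounded time intervals. A weakly continuous \(L^2\)-valued function \(e\) \emph{solves} \(\partial_te+\nabla\cdot(ue+F)=g\) from time \(t_0\) if
\begin{align}
\Bigl[\int e\varphi\Bigr]_{t_0}^{t}=\int_{t_0}^t\!\int\bigl(eD_u\varphi+F\cdot\nabla\varphi+g\varphi\bigr)\label{eq:weak}
\end{align}
for all \(t>t_0\) and all Lipschitz \(\varphi\) on \([t_0,t]\times\overline\Omega\). For \(\nu=0\), we use the solution of \eqref{eq:cl} given by characteristics \cite[Prop.~II.6]{KM}. For \(\nu>0\), we require \(\sigma e\in L^2_{\rm loc}([t_0,\infty);H^1(\Omega))\) and take \(F=-\nu\sigma\nabla_\sigma e\), where
\[
\nabla_\sigma f:=\nabla(\sigma f)-f\nabla\sigma.
\]
If \(\sigma f\in H^1(\Omega)\), then \(f\in H^1_{\rm loc}(V)\). Moreover, \(\nabla_\sigma f\) equals \(\sigma\nabla f\) in \(V\) and vanishes a.e.\ outside \(V\).

The next result is a renormalization property in the sense of \cite{DL,LL}. We prove it because the diffusion degenerates and \(V(t)\) may reach the boundary.

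\begin{proposition}\label{prop:wp}
Let Assumption~\ref{ass:lip} hold, with \(\nu>0\) and \(\kappa\ge0\). For \(e(t_0)\in L^2(\Omega)\) and \(w\in L^2_{\rm loc}(\R_{\ge0};L^2(\Omega))\), equation \eqref{eq:cl} has a unique solution, and it is continuous in \(L^2(\Omega)\). Moreover:

(i) For Lipschitz \(h(t,x)\) and \(\beta\in C^2(\R)\) with \(\beta''\) bounded, \(\int h\beta(e)\) is locally absolutely continuous, and
\begin{align}
\frac d{dt}\int h\beta&=\int\bigl[\beta D_uh+h(\beta-e\beta')\nabla\cdot u\bigr]\notag\\
&\quad+\int h\beta'\,(w-\kappa\sigma e)\notag\\
&\quad-\nu\int\bigl[h\beta''|\nabla_\sigma e|^2+\beta'\sigma\nabla h\cdot\nabla_\sigma e\bigr],\label{eq:ren}
\end{align}
where \(\beta,\beta',\beta''\) are evaluated at \(e\).

(ii) If \(e(t_0)\in L^2(\K(t_0))\) and \(w(t)\in L^2(\K(t))\) for a.e.\ \(t\), then \(e(t)\in L^2(\K(t))\) for all \(t\ge t_0\).

(iii) If \(w=0\), then \(\|e\|_1\) is nonincreasing, nonnegative data give nonnegative solutions, and \(\frac d{dt}\int e=-\kappa\int\sigma e\).
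\end{proposition}

\begin{proof}
\emph{Existence.} Galerkin approximations built on the Neumann eigenfunctions satisfy
\begin{align}
\tfrac12\tfrac d{dt}\|e\|^2+\nu\|\nabla_\sigma e\|^2\le\tfrac M2\|e\|^2+\|w\|\,\|e\|.\label{eq:energy}
\end{align}
Since the equation is linear, a weak limit is a solution.

\emph{Regularization.} Let \(R_\eps:=(I-\eps\Delta)^{-1}\) with Neumann conditions. It is a self-adjoint contraction on \(L^2\) and a contraction on \(H^1\), and it maps \(L^2\) into \(H^2\) and \((H^1)'\) into \(H^1\). For \(f\in L^2\), the spectral theorem gives \(\sqrt\eps\|\nabla R_\eps f\|\le\|f\|\). It also gives \(R_\eps f\to f\) and \(\sqrt\eps\nabla R_\eps f\to0\) in \(L^2\).

Put \(g=R_\eps f\) and \(\zeta=\sigma g-R_\eps(\sigma f)\). Test the equation for \(g\) with \(\sigma\zeta\), and the equation for \(R_\eps(\sigma f)\) with \(\zeta\). Subtraction yields
\[
\|\zeta\|^2+\eps\|\nabla\zeta\|^2=\eps\int\nabla\sigma\cdot(g\nabla\zeta-\zeta\nabla g).
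\]
By Young's inequality, \(\|\nabla\zeta\|\le2\|\nabla\sigma\|_\infty\|f\|\). Hence, if \(\sigma f\in H^1\),
\begin{align}
\|\sigma\nabla R_\eps f\|\le C(\|f\|+\|\nabla_\sigma f\|),\label{eq:comm}
\end{align}
uniformly in \(\eps\) and \(t\). Next, let \(g,\psi\in H^2\) have zero normal derivatives. Integration by parts and the tangency of \(u\) give
\begin{multline}
\int(\Delta g\;u\cdot\nabla\psi+\Delta\psi\;u\cdot\nabla g)\\
=\int\nabla g\cdot\bigl((\nabla\cdot u)I-Du-Du^{\top}\bigr)\nabla\psi.\label{eq:rellich}
\end{multline}

\emph{Proof of (i).} Let \(e\) be any solution, so that \(\partial_te\) is locally square integrable in time with values in \((H^1)'\). Set \(g=R_\eps e\), \(q=h\beta'(g)\) and \(\psi=R_\eps q\). Then
\begin{align*}
\frac d{dt}\int h\beta(g)&=\int\bigl[\beta(g)\partial_th+e\,u\cdot\nabla\psi\bigr]\\
&\quad+\int\bigl[(w-\kappa\sigma e)\psi-\nu\nabla_\sigma e\cdot\sigma\nabla\psi\bigr].
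\end{align*}
Using \(e=g-\eps\Delta g\), \(\psi=q+\eps\Delta\psi\) and \eqref{eq:rellich}, we find
\[
\int e\,u\cdot\nabla\psi=\int\beta(g)\nabla\cdot(hu)-\int g\psi\,\nabla\cdot u+r_\eps,
\]
where
\[
|r_\eps|\le C\eps\|\nabla g\|\,\|\nabla\psi\|\le C\sqrt\eps\|\nabla g\|\,\|q\|\to0.
\]
At each time, \(g\to e\) and \(\psi\to h\beta'(e)\) in \(L^2\). Two applications of \eqref{eq:comm} give \(\|\sigma\nabla\psi\|\le C(1+\|e\|+\|\nabla_\sigma e\|)\). Thus, for a.e.\ \(t\), \(\sigma\nabla\psi\) converges weakly to
\[
\nabla_\sigma(h\beta'(e))=\beta'(e)\sigma\nabla h+h\beta''(e)\nabla_\sigma e.
\]
Dominated convergence gives \eqref{eq:ren}, integrated between any two times. Taking \(h=1\) and \(\beta(r)=r^2\) shows that every solution satisfies \eqref{eq:energy} and has a continuous norm. Uniqueness and strong continuity follow.

\emph{Proof of (ii).} Use \(\varphi(s,x)=\chi(X(t;s,x))\) in \eqref{eq:weak}, with \(\chi\in C_c^\infty(\Omega\setminus\K(t))\). Then \(D_u\varphi=0\), and \(\varphi(s,\cdot)\) vanishes on \(\K(s)\), which contains the open set \(V(s)\). Hence \(\int e(t)\chi=0\).

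\emph{Proof of (iii).} The mass identity is \eqref{eq:weak} with \(\varphi=1\). Taking \(h=1\), \(\beta(r)=(r^2+\delta^2)^{1/2}\) and \(\delta\to0\) in \eqref{eq:ren} gives \(\frac d{dt}\|e\|_1\le-\kappa\int\sigma|e|\) in the sense of distributions. Therefore both \(\|e\|_1\) and \(\int(|e|-e)\) are nonincreasing.
\end{proof}

For \(\nu=0\), statements (ii) and (iii) and the estimate \eqref{eq:energy} follow from the characteristic formula, under Assumption~\ref{ass:basic} alone.

\paragraph*{Control objective}
We say that \eqref{eq:cl} \emph{has rate} \(\alpha\in\R\) if there is \(C\) such that, for \(w=0\),
\begin{align}
\|e(t)\|^2\le C\exp(-\alpha(t-t_0))\|e(t_0)\|^2\label{eq:rate}
\end{align}
for all \(t\ge t_0\ge0\) and \(e(t_0)\in L^2(\K(t_0))\). It has this rate \emph{on balanced errors} if \eqref{eq:rate} holds whenever, in addition, \(\int e(t_0)=0\). A feedback that conserves mass can only stabilize balanced errors. We ask for which geometries and gains there is a positive rate.

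\section{Characteristic Geometry and Volume Expansion}\label{sec:geometry}
We now state the geometric condition and convert it into a differential inequality.

\subsection{The Expansion Exponent}
For \(T>0\), the accumulated damping and expansion are
\begin{align*}
\D_T(t,x)&:=\int_t^{t+T}\sigma(s,X(s;t,x))\,ds,\\
\E_T(t,x)&:=\int_t^{t+T}(\nabla\cdot u)(s,X(s;t,x))\,ds.
\end{align*}
By Liouville's formula, \(\exp\E_T(t,\cdot)\) is the Jacobian of \(X(t+T;t,\cdot)\).

\begin{definition}
For \(T,\eta>0\), let
\[
\ell(T,\eta):=\inf_{t\ge0}\ \essinf_{x\in\K(t),\ \D_T(t,x)<\eta}\E_T(t,x),
\]
where the essential infimum over a null set is \(+\infty\). The \emph{expansion exponent} is
\[
\Lambda:=\sup_{T,\eta>0}\frac{\ell(T,\eta)}T\in[-M,M]\cup\{+\infty\}.
\]
\end{definition}

Thus \(\Lambda>0\) means that, over some fixed horizon, almost every relevant characteristic either accumulates a fixed amount of damping or expands volume by a fixed factor greater than one. Since \(|\E_T|\le MT\), we have \(\Lambda=+\infty\) exactly when, for some \(T,m_T>0\),
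\begin{align}
\D_T(t,\cdot)\ge m_T\quad\text{a.e.\ on }\K(t),\quad\text{for all }t\ge0.\label{eq:KMdamp}
\end{align}
Up to null sets, this is the damping condition of \cite{KM}.

\begin{proposition}\label{prop:measures}
Let \(u\in C^1(\overline\Omega;\R^m)\) and \(\sigma\in C(\overline\Omega)\) be independent of time, and let \(\K\equiv\Omega\). Then \(\Lambda\) is the infimum of \(\int\nabla\cdot u\,d\mu\) over the flow-invariant probability measures \(\mu\) on \(\overline\Omega\) with \(\int\sigma\,d\mu=0\). If moreover \(u=-a\nabla P\), with \(a\ge0\) and \(P\in C^1(\overline\Omega)\), then
\begin{align}
\Lambda=\inf\{\nabla\cdot u(x):x\in\overline\Omega,\ u(x)=0,\ \sigma(x)=0\}.\label{eq:equilibria}
\end{align}
Here \(\inf\emptyset=+\infty\).
\end{proposition}

\begin{proof}
For such a measure, \(\D_T=0\) \(\mu\)-a.e., and \(\int\E_T\,d\mu=T\int\nabla\cdot u\,d\mu\). So some point has \(\D_T=0\) and \(\E_T\le T\int\nabla\cdot u\,d\mu\). By continuity, \(\ell(T,\eta)\le T\int\nabla\cdot u\,d\mu\) for all \(T,\eta\).

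Conversely, if \(\Lambda<\infty\), choose \(x_n\) with \(\D_n(0,x_n)<1\) and \(\E_n(0,x_n)\le\Lambda n+1\). Any weak limit point \(\mu\) of \(\frac1n\int_0^n\delta_{X(s;0,x_n)}\,ds\) is invariant and satisfies \(\int\sigma\,d\mu=0\) and \(\int\nabla\cdot u\,d\mu\le\Lambda\).

In the last case, invariance gives \(\int u\cdot\nabla P\,d\mu=0\), so \(\mu\) is carried by the equilibria. Dirac masses at equilibria are invariant, and \eqref{eq:equilibria} follows.
\end{proof}

For gradient fields, therefore, \(\Lambda>0\) permits equilibria with positive divergence outside the actuator. Condition \eqref{eq:KMdamp} permits no equilibrium there.

\subsection{Lyapunov Weights}
\begin{definition}
Let \(\lambda,b>0\). A \emph{\((\lambda,b)\)-weight} is a bounded Lipschitz function \(\Phi\) on \(\R_{\ge0}\times\overline\Omega\) such that, for a.e.\ \(t\),
\begin{align}
D_u\Phi-\nabla\cdot u\le-\lambda+b\sigma\quad\text{a.e.\ on }\K(t).\label{eq:weight}
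\end{align}
We write \(L:=\|\nabla\Phi\|_{L^\infty(\R_{\ge0}\times\Omega)}\).
\end{definition}

Exponential weights of this type are used in \cite[Sec.~IV-B]{KM}, where the function \(\Phi\) is assumed to be given. Here we construct it by the usual device of averaging along the flow.

\begin{proposition}\label{prop:weight}
Let Assumption~\ref{ass:lip} hold.

(i) If a \((\lambda,b)\)-weight exists, then \(\Lambda\ge\lambda\).

(ii) Under \eqref{eq:KMdamp}, a \((bm_T/T-M,\,b)\)-weight exists for every \(b>MT/m_T\).

(iii) Suppose that
\begin{align}
\{\nabla\cdot u(t,\cdot)\}_{t\ge0}\ \text{is uniformly equicontinuous}.\label{eq:cont}
\end{align}
Then, for every \(\lambda\in(0,\Lambda)\), a \((\lambda,b)\)-weight exists for some \(b\).
\end{proposition}

\begin{proof}
Integrating \eqref{eq:weight} along almost every characteristic gives
\[
\E_T\ge\lambda T-b\D_T-2\sup|\Phi|.
\]
Taking \(\eta=1\) and \(T\to\infty\) proves (i).

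Let \(g\) be bounded, measurable, and Lipschitz in \(x\) uniformly in \(t\). Define
\[
\Phi(t,x):=-\int_t^{t+T}\Bigl(1-\frac{s-t}T\Bigr)g(s,X(s;t,x))\,ds.
\]
This function is bounded. It is uniformly Lipschitz in \(x\), because the flow is uniformly Lipschitz on windows of length \(T\). Its derivative along characteristics is
\begin{align}
D_u\Phi=g-\frac1T\int_t^{t+T}g(s,X(s;t,x))\,ds.\label{eq:avg}
\end{align}
Since this derivative and \(u\) are bounded, \(\Phi\) is also Lipschitz in \(t\). The choice \(g=b\sigma\) proves (ii).

For (iii), pick \(T,\eta\) with \(\ell(T,\eta)>\lambda T\). The functions
\[
d_n(t,x):=\inf_{y\in\Omega}\bigl(\nabla\cdot u(t,y)+n|x-y|\bigr)
\]
are \(n\)-Lipschitz in \(x\) and satisfy \(-M\le d_n\le\nabla\cdot u\). By \eqref{eq:cont}, they converge uniformly to \(\nabla\cdot u\). Fix \(n\) so large that, for all \(t\) and a.e.\ \(x\in\K(t)\) with \(\D_T(t,x)<\eta\), the integral of \(d_n\) along the characteristic over \([t,t+T]\) is at least \(\lambda T\). Put \(b:=(\lambda+M)T/\eta\) and \(g:=d_n+b\sigma\). Where \(\D_T\ge\eta\), the integral of \(g\) is at least \(-MT+b\eta=\lambda T\). The average in \eqref{eq:avg} is therefore at least \(\lambda\) a.e.\ on \(\K(t)\), which gives \eqref{eq:weight}.
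\end{proof}

\section{Stabilization and ISS Estimates}\label{sec:stab}
We first determine what damping alone achieves. We then prove the main theorem, its converse, and the ISS estimate.

\subsection{The Exact Rate of Pure Damping}
\begin{theorem}\label{thm:prop}
Let \(\nu=0\). Under Assumption~\ref{ass:basic} alone, the supremum of the rates of \eqref{eq:cl} is \(\alpha_0(\kappa):=\sup_{T>0}a_T(\kappa)/T\), where
\[
a_T(\kappa):=\inf_{t\ge0}\ \essinf_{x\in\K(t)}\,(\E_T+2\kappa\D_T)(t,x).
\]
The function \(\alpha_0\) is nondecreasing and tends to \(\Lambda\) as \(\kappa\to\infty\). In particular, some gain \(\kappa\) gives a positive rate if and only if \(\Lambda>0\).
\end{theorem}

\begin{remark}
Bounding \(\E_T\) and \(\D_T\) separately gives \(a_T\ge2\kappa m_T-M^-T\), which is the rate of \cite{KM}. Section~\ref{sec:example} shows that \(\alpha_0(\kappa)\) can be negative for small \(\kappa\), even under \eqref{eq:KMdamp}. The gain condition therefore cannot be removed without changing the feedback.
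\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:prop}]
As in \cite{KM}, the characteristic formula gives
\[
\|e(t+T)\|^2=\int e(t,x)^2\exp\bigl(-(\E_T+2\kappa\D_T)(t,x)\bigr)\,dx.
\]
So \(\exp(-a_T)\) is the best constant \(q\) in \(\|e(t+T)\|^2\le q\|e(t)\|^2\), over all \(t\) and all \(e(t)\in L^2(\K(t))\). Iteration and \eqref{eq:energy} show that \(a_T/T\) is a rate. Conversely, \eqref{eq:rate} implies \(a_T\ge\alpha T-\log C\) for all \(T\), and hence \(\alpha\le\alpha_0(\kappa)\).

Separating the cases \(\D_T<\eta\) and \(\D_T\ge\eta\), we obtain
\[
\min\{\ell(T,\eta),\,2\kappa\eta-MT\}\le a_T(\kappa)\le\ell(T,\eta)+2\kappa\eta.
\]
Let \(\kappa\to\infty\) in the first inequality and \(\eta\to0\) in the second. This gives \(\sup_\kappa a_T(\kappa)=\sup_\eta\ell(T,\eta)\). It remains to divide by \(T\) and take the supremum over \(T\).
\end{proof}

\subsection{Stabilization with Arbitrary Gains}
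\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:lip} hold, and let a \((\lambda,b)\)-weight exist. This is the case if \eqref{eq:KMdamp} holds, or if \(\Lambda>0\) and \eqref{eq:cont} holds. Let \(\nu>0\) be arbitrary.

(a) For every \(\kappa>0\), the closed loop \eqref{eq:cl} has the rate
\begin{align}
\alpha=\lambda\min\Bigl\{1,\frac{4\kappa}{2b+\nu L^2}\Bigr\}>0.\label{eq:alpha}
\end{align}

(b) Let \(\kappa=0\), let \(\sigma\) be independent of time, and let \(V\) be nonempty and connected. Then \eqref{eq:cl} has a positive rate on balanced errors.
\end{theorem}

\begin{remark}
Compression does not increase the \(L^1\) norm, and it increases the \(L^p\) norm only slowly when \(p\) is close to \(1\). Any \(\kappa>0\) therefore gives decay in some \(L^p\). The diffusion transfers this decay to \(L^2\), since it prevents concentration in the active region and the weight controls the rest of the domain. The next two lemmas make these statements precise.
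\end{remark}

In both lemmas, Assumption~\ref{ass:lip} holds, \(\Phi\) is a \((\lambda,b)\)-weight, and \(e\) solves \eqref{eq:cl} with \(\nu>0\), \(w=0\) and \(e(t_0)\in L^2(\K(t_0))\). By Proposition~\ref{prop:wp}(ii), inequality \eqref{eq:weight} holds a.e.\ on \(\{e\ne0\}\).

\begin{lemma}\label{lem:Lp}
Let \(0<\theta\le1/2\) satisfy \(\theta(b+\nu L^2/2)\le\kappa\), and let \(p:=1/(1-\theta)\). Then
\[
\|e(t)\|_p\le\exp\bigl(\sup|\Phi|-\theta\lambda(t-t_0)\bigr)\|e(t_0)\|_p.
\]
\end{lemma}

\begin{proof}
Use \eqref{eq:ren} with \(h=\exp((p-1)\Phi)\) and \(\beta(r)=(r^2+\delta^2)^{p/2}\). Since \(1<p\le2\), the function \(\beta''\) is bounded and
\[
\beta''\ge p(p-1)(r^2+\delta^2)^{p/2-1}.
\]
Hence \((\beta')^2/\beta''\le p\beta/(p-1)\). Completing the square, we bound the last line of \eqref{eq:ren} above by
\[
\nu\int\frac{(\beta')^2\sigma^2|\nabla h|^2}{4h\beta''}\le\frac{\nu p(p-1)L^2}4\int\sigma h\beta.
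\]
Let \(\delta\to0\) and apply \eqref{eq:weight}. In the sense of distributions, \(Y:=\int h|e|^p\) satisfies
\begin{align*}
\dot Y&\le-(p-1)\lambda Y\\
&\quad+\Bigl[(p-1)\Bigl(b+\frac{\nu pL^2}4\Bigr)-p\kappa\Bigr]\int\sigma h|e|^p.
\end{align*}
The bracket is nonpositive, because \((p-1)/p=\theta\) and \(p\le2\). Gr\"onwall's inequality and the bounds on \(h\) finish the proof.
\end{proof}

\begin{lemma}\label{lem:smooth}
Let \(W:=\int\exp(\Phi)e^2\). For \(0<\lambda'<\lambda\) and \(\bar\nu>0\), there is \(C\), independent of \(\kappa\ge0\), of \(\nu\in(0,\bar\nu]\) and of the solution, such that
\begin{align}
\dot W\le-\lambda'W+C\nu^{-m/2}\|\sigma e\|_1^2.\label{eq:smooth}
\end{align}
\end{lemma}

\begin{proof}
Take \(h=\exp\Phi\) and \(\beta(r)=r^2\) in \eqref{eq:ren}. Young's inequality and \eqref{eq:weight} give
\[
\dot W\le-\lambda W+(b+\nu L^2)\int h\sigma e^2-\nu\int h|\nabla_\sigma e|^2.
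\]
Put \(\delta:=(\lambda-\lambda')/2\). We have \((b+\bar\nu L^2)\sigma\le\delta+C\sigma^2\), and \(h\) lies between two positive constants. Thus
\[
\dot W\le-(\lambda-\delta)W+C_1\|\sigma e\|^2-c_1\nu\|\nabla_\sigma e\|^2.
\]
Nash's inequality \cite{Nash}, in its form for a bounded Lipschitz domain, states that
\[
\|f\|^2\le\eps\|\nabla f\|^2+C_\Omega\eps^{-m/2}\|f\|_1^2
\]
for \(f\in H^1(\Omega)\) and \(0<\eps\le1\). Apply it to \(f=\sigma e\), for which
\[
\|\nabla f\|^2\le2\|\nabla_\sigma e\|^2+2\|\nabla\sigma\|_\infty^2\|e\|^2.
\]
Take \(\eps=c\nu\), where \(c>0\) is so small that \(c\bar\nu\le1\), \(2C_1c\le c_1\) and \(2C_1c\bar\nu\sup_t\|\nabla\sigma\|_\infty^2\le\delta\inf h\). This gives \eqref{eq:smooth}.
\end{proof}

For part (b) we use the interior parabolic Harnack inequality \cite{AS}, in the following form. Let \(O\) be bounded, open and connected, let \(Q\subset O\) be compact, and let \(\tau>2\). Let \(f\ge0\) be a weak solution, of class \(L^\infty_tL^2_x\cap L^2_tH^1_x\), of
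\[
\partial_tf=\nabla\cdot(a\nabla f-uf)\quad\text{in }(s,s+\tau+1)\times O,
\]
where \(0<a_0\le a\le a_1\) and \(u\) is bounded. Then \(f\) is continuous and
\begin{align}
\sup_{[s+1,s+\tau-1]\times Q}f\le C_H\inf_Qf(s+\tau,\cdot).\label{eq:harnack}
\end{align}
The constant \(C_H\) depends only on \(O,Q,\tau,a_0,a_1\) and \(\sup|u|\).

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The two sufficient conditions for the existence of a weight come from Proposition~\ref{prop:weight}.

\emph{Part (a).} The number \(\theta:=\alpha/(2\lambda)\) satisfies the hypothesis of Lemma~\ref{lem:Lp}. If \(\theta=1/2\), that lemma is the claim. Otherwise \(\alpha<\lambda\), and the lemma and H\"older's inequality give
\[
\|\sigma e(t)\|_1^2\le C\exp(-\alpha(t-t_0))\|e(t_0)\|^2.
\]
Insert this into \eqref{eq:smooth} with \(\lambda'\in(\alpha,\lambda)\) and integrate. Since \(W\) is equivalent to \(\|e\|^2\),
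\begin{align}
\|e(t)\|^2\le C(1+\nu^{-m/2})\exp(-\alpha(t-t_0))\|e(t_0)\|^2.\label{eq:tracked}
\end{align}

\emph{Part (b), Step 1: reduction to a compact set.} For compact \(Q\subset V\),
\[
\|\sigma e\|_1^2\le2\|e\|_{L^1(Q)}^2+2|V\setminus Q|\,\|e\|^2.
\]
Apply Lemma~\ref{lem:smooth} with \(\lambda'=3\lambda/4\). Fix \(Q\) with \(|Q|>0\) and \(|V\setminus Q|\) so small that
\[
\dot W\le-\tfrac\lambda2W+C\|e\|_{L^1(Q)}^2.
\]
Consequently, there is \(C_0\ge1\) such that every unperturbed solution \(f\) with \(f(s)\in L^2(\K(s))\) satisfies, for \(t\ge s\),
\begin{align}
\|f(t)\|&\le C_0\exp(-\lambda(t-s)/4)\|f(s)\|\notag\\
&\quad+C_0\max_{[s,t]}\|f\|_{L^1(Q)}.\label{eq:LY}
\end{align}
Fix \(\tau>2\) so large that
\begin{align*}
C_0\exp(-\lambda\tau/4)&\le\tfrac14,\\
C_0^2(8C_0+1)\exp(-\lambda(\tau-2)/4)&\le\tfrac12|\Omega|^{-1/2}.
\end{align*}

\emph{Step 2: a lower bound.} Let \(f\ge0\) be such a solution. Its mass \(\mu\) is constant, because \(\kappa=0\). Suppose that \(\|f(s)\|\le8C_0\mu\). Then \eqref{eq:LY} gives \(\|f(s+1)\|\le C_0(8C_0+1)\mu\). By the Cauchy--Schwarz inequality and \eqref{eq:LY} on \([s+1,s+\tau-1]\),
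\begin{align*}
|\Omega|^{-1/2}\mu&\le\|f(s+\tau-1)\|\\
&\le\tfrac12|\Omega|^{-1/2}\mu+C_0|Q|\sup_{[s+1,s+\tau-1]\times Q}f.
\end{align*}
Since \(V\) is open and connected, there is a connected open set \(O\supset Q\) whose closure is a compact subset of \(V\). On \(O\), the coefficient \(\nu\sigma^2\) has a positive lower bound. Hence \eqref{eq:harnack} provides \(\gamma\in(0,1]\), independent of \(s\) and \(f\), such that
\begin{align}
f(s+\tau,\cdot)\ge\gamma\mu/|Q|\quad\text{on }Q.\label{eq:doeblin}
\end{align}

\emph{Step 3: contraction.} Let \(e(s)\in L^2(\K(s))\) be balanced. Write \(x=\|e(s)\|\) and \(y=\|e(s)\|_1\), and let \(x',y'\) be the same norms at time \(s+\tau\). By Proposition~\ref{prop:wp}(iii) and \eqref{eq:LY},
\[
y'\le y,\qquad x'\le x/4+C_0y.
\]
Put \(k:=\gamma/(2C_0)\). If \(x>4C_0y\), then \(x'\le x/2\) and \(kx/4\ge\gamma y/2\). Hence
\[
y'+kx'\le(1-\gamma/2)y+\tfrac34kx.
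\]
If \(x\le4C_0y\), write \(e=f_1-f_2\), where \(f_1\) and \(f_2\) are the solutions with data \(e(s)_+\) and \(e(s)_-\). Both are nonnegative, have mass \(\mu=y/2\), and satisfy the hypothesis of Step 2. By \eqref{eq:doeblin}, at time \(s+\tau\),
\[
y'=\int\bigl(f_1+f_2-2\min\{f_1,f_2\}\bigr)\le(1-\gamma)y.
\]
Hence \(y'+kx'\le(1-\gamma/2)y+\frac14kx\).

In both cases, the norm \(\|\cdot\|_1+k\|\cdot\|\) is multiplied by at most \(1-\gamma/4\) between times \(s\) and \(s+\tau\). This norm is equivalent to \(\|\cdot\|\), and the solution remains balanced. Iteration, with \eqref{eq:energy} at intermediate times, proves \eqref{eq:rate} with \(\alpha=-2\tau^{-1}\log(1-\gamma/4)\).
\end{proof}

\begin{corollary}\label{cor:KM}
Let Assumption~\ref{ass:lip} and the damping condition \eqref{eq:KMdamp} hold. For every \(\kappa>0\) and \(0<\alpha<2\kappa m_T/T\), there are \(\nu_0,C>0\) such that
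\[
\|e(t)\|^2\le C\nu^{-m/2}\exp(-\alpha(t-t_0))\|e(t_0)\|^2
\]
whenever \(0<\nu\le\nu_0\), \(w=0\), \(t\ge t_0\) and \(e(t_0)\in L^2(\K(t_0))\). The gain condition \eqref{eq:KMgain} is not required.
\end{corollary}

\begin{proof}
Use the weights of Proposition~\ref{prop:weight}(ii), with \(\lambda=bm_T/T-M\), and put \(\theta:=\alpha/(2\lambda)\). As \(b\to\infty\), we have \(\theta\to0\) and \(\theta b\to\alpha T/(2m_T)<\kappa\). Fix \(b\) with \(\theta<1/2\) and \(\theta b<\kappa\). Then fix \(\nu_0\le1\) with \(\theta(b+\nu_0L^2/2)\le\kappa\). The derivation of \eqref{eq:tracked} applies with this \(\theta\), and its constant is independent of \(\nu\le\nu_0\).
\end{proof}

\subsection{A Converse for Arbitrary Localized Controls}
We now allow any localized flux and source:
\begin{align}
\partial_te+\nabla\cdot(ue+\sigma j)=\sigma v.\label{eq:open}
\end{align}

\begin{definition}
A number \(\alpha\) is \emph{attainable} if there are constants \(C\) and \((A_T)_{T>0}\) with the following property. For all \(t_0\ge0\), \(T>0\) and balanced \(e_0\in L^2(\K(t_0))\), there are controls \((j,v)\) and a solution of \eqref{eq:open} on \([t_0,t_0+T]\), with \(e(t_0)=e_0\), such that
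\begin{align*}
\|(j,v)\|_{L^2((t_0,t_0+T)\times\Omega)}&\le A_T\|e_0\|,\\
\|e(t_0+T)\|^2&\le C\exp(-\alpha T)\|e_0\|^2.
\end{align*}
\end{definition}

The controls need not be linear in \(e_0\) or given by a feedback. Every rate of \eqref{eq:cl} on balanced errors is attainable: take \(j=-\nu\nabla_\sigma e\) and \(v=-\kappa e\), and use \eqref{eq:energy}.

\begin{theorem}\label{thm:converse}
Let Assumption~\ref{ass:lip} and \eqref{eq:cont} hold. Suppose that \(\sqrt{\sigma(t,\cdot)}\) is Lipschitz uniformly in \(t\), and that, for some \(c_0>0\),
\begin{align}
|\K(t)\cap B(x,r)|\ge c_0r^m\label{eq:thick}
\end{align}
for all \(t\ge0\), \(x\in\K(t)\) and \(0<r\le1\). Then the supremum of the attainable rates equals \(\Lambda\).
\end{theorem}

Condition \eqref{eq:thick} holds for \(\K\equiv\Omega\). The condition on \(\sigma\) holds if \(\sigma\) is the square of a fixed Lipschitz function.

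\begin{proof}
By Theorem~\ref{thm:prop}, every \(\alpha<\Lambda\) is attainable. For the converse, let \(\Lambda<\infty\), let \(\alpha\) be attainable, and fix \(T>0\). Below, \(r>0\) is small, and \(C_T\) denotes constants that may depend on \(T\) but not on \(r\).

Since \(\ell(T,r^4)\le\Lambda T\), there are \(t_0\ge0\) and \(x\in\K(t_0)\) with
\[
\D_T(t_0,x)<r^4,\qquad\E_T(t_0,x)\le\Lambda T+1.
\]
Set \(\varphi_0(y):=(1-|y-x|/r)_+\) and \(\varphi(s,y):=\varphi_0(X(t_0;s,y))\), so that \(D_u\varphi=0\). For \(s\in[t_0,t_0+T]\), we have \(|\nabla\varphi|\le C_T/r\), and \(\varphi(s,\cdot)\) is supported within distance \(C_Tr\) of \(X(s;t_0,x)\). On this support, the Lipschitz bound on \(\sqrt\sigma\) gives
\[
\sigma(s,y)\le2\sigma(s,X(s;t_0,x))+C_Tr^2.
\]
As \(\sigma\le1\), it follows that
\begin{align}
\int_{t_0}^{t_0+T}\!\!\int\sigma^2(\varphi^2+|\nabla\varphi|^2)\le C_Tr^{m+2}.\label{eq:invisible}
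\end{align}
By \eqref{eq:cont}, \(\E_T(t_0,\cdot)\le\Lambda T+2\) on \(B(x,r)\cap\Omega\), once \(r\) is small in terms of \(T\). With \(\omega_m\) the volume of the unit ball, Liouville's formula gives
\begin{align}
\|\varphi(t_0+T)\|^2\le\omega_mr^m\exp(\Lambda T+2).\label{eq:final}
\end{align}

Let \(e_0:=(\varphi_0-\bar\varphi_0)\mathbf 1_{\K(t_0)}\), where \(\bar\varphi_0\) is the mean of \(\varphi_0\) over \(\K(t_0)\). This function is balanced. By \eqref{eq:thick},
\[
\int e_0\varphi_0=\|e_0\|^2\ge\frac{c_0}4\Bigl(\frac r2\Bigr)^m-\frac{\omega_m^2r^{2m}}{c_0}\ge c^2r^m
\]
for small \(r\), with \(c>0\) independent of \(T\) and \(r\).

Take the controls associated with \(e_0\), and use \(\varphi\) in \eqref{eq:weak}. By \eqref{eq:invisible},
\[
\|e_0\|^2\le\|e(t_0+T)\|\,\|\varphi(t_0+T)\|+C_Tr^{m/2+1}\|e_0\|.
\]
Divide by \(r^{m/2}\|e_0\|\) and use \eqref{eq:final}:
\[
c\le(C\omega_m)^{1/2}\exp\bigl(1+(\Lambda-\alpha)T/2\bigr)+C_Tr.
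\]
Letting \(r\to0\) and then \(T\to\infty\) forces \(\alpha\le\Lambda\).
\end{proof}

\begin{corollary}\label{cor:equiv}
Under the hypotheses of Theorem~\ref{thm:converse}, let \(\sigma\) be independent of time, with \(V\) nonempty and connected. The following are equivalent:
\begin{enumerate}
\item \(\Lambda>0\).
\item A \((\lambda,b)\)-weight exists for some \(\lambda,b>0\).
\item For every \(\nu>0\), the flux \eqref{eq:fick} gives a positive rate on balanced errors.
\item Some positive rate is attainable.
\end{enumerate}
\end{corollary}

\begin{proof}
Proposition~\ref{prop:weight}(iii) gives \(1\Rightarrow2\), and Theorem~\ref{thm:main}(b) gives \(2\Rightarrow3\). The implication \(3\Rightarrow4\) was noted above, and \(4\Rightarrow1\) follows from Theorem~\ref{thm:converse}.
\end{proof}

\subsection{Perturbations}
\begin{corollary}\label{cor:iss}
Let \(\alpha>0\) be a rate provided by Theorem~\ref{thm:prop} or Theorem~\ref{thm:main}. Let \(e(0)\in L^2(\K(0))\), and let \(w\in L^2_{\rm loc}(\R_{\ge0};L^2(\Omega))\) satisfy \(w(t)\in L^2(\K(t))\) for a.e.\ \(t\). In the case of Theorem~\ref{thm:main}(b), let \(e(0)\) and \(w(t)\) also be balanced. For each \(\alpha'\in(0,\alpha)\), there is \(C\), independent of the data, such that
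\begin{align*}
\|e(t)\|^2&\le C\exp(-\alpha't)\|e(0)\|^2\\
&\quad+C\int_0^t\exp(-\alpha'(t-s))\|w(s)\|^2\,ds.
\end{align*}
\end{corollary}

\begin{proof}
For integers \(n\ge0\), let \(e_n\) be the solution with zero initial value and perturbation \(w\mathbf 1_{[n,n+1)}\). It vanishes before time \(n\). On \([n,n+1]\), \eqref{eq:energy} gives
\[
\|e_n(t)\|\le\exp(M/2)\int_n^t\|w(s)\|\,ds.
\]
The function \(e_n(n+1)\) lies in \(L^2(\K(n+1))\), and it is balanced in case (b). So \eqref{eq:rate} applies from time \(n+1\) on. Summing over \(n\) and adding the unperturbed solution, we obtain
\begin{align*}
\|e(t)\|&\le C\exp(-\alpha t/2)\|e(0)\|\\
&\quad+C\int_0^t\exp(-\alpha(t-s)/2)\|w(s)\|\,ds.
\end{align*}
The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\section{Realization Under Mass and Positivity Constraints}\label{sec:flux}
The flux \eqref{eq:fick} conserves mass, but it need not keep \(\rho\) nonnegative. We now meet both constraints with a dynamic controller that has one scalar state and one stored profile. It collects material in the active region and deposits it on the target, in the spirit of the pickup and drop-off models suggested in \cite[Rem.~II.1]{KM}. In this section \(w=0\).

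Let \(U\subset\Omega\) be a connected open Lipschitz set that contains every \(V(t)\). By Bogovskii's theorem \cite{Bog}, there is a bounded linear operator \(\mathcal B\) from the balanced functions in \(L^2(U)\) to \(H^1_0(U;\R^m)\) with \(\nabla\cdot\mathcal Bg=g\). We extend \(\mathcal Bg\) by zero, which creates no interface term. For a profile \(\psi\in L^2(U)\) with \(\int\psi=1\), the controller is
\begin{align}
\begin{aligned}
f&:=e+z\psi,\qquad\dot z=-\kappa\int\sigma f,\qquad z(0)=z_0,\\
J_d&:=-(\rho^\star-z\psi)u-\nu\sigma^2\nabla f\\
&\qquad+\kappa\,\mathcal B\Bigl(\sigma f-\psi\int\sigma f\Bigr).
\end{aligned}\label{eq:dyn}
\end{align}

\begin{theorem}\label{thm:flux}
Let \(\kappa>0\) and \(\nu\ge0\), with Assumption~\ref{ass:lip} if \(\nu>0\). Suppose that \eqref{eq:cl} has a rate \(\alpha>0\), as in Theorem~\ref{thm:prop} or Theorem~\ref{thm:main}(a). Let \(\rho^\star\in L^2(U\cap\K(0))\) and \(\rho_0\in L^2(\K(0))\) be nonnegative with unit mass, and put \(e_0:=\rho_0-\rho^\star\). Choose \(z_0\ge0\) and \(\psi\ge0\) such that
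\begin{align}
(e_0)_-\le z_0\psi\le\rho^\star.\label{eq:init}
\end{align}
Then \eqref{eq:rho}, \eqref{eq:dyn} has a unique solution. The flux \(J_d\) vanishes outside \(U\), the density \(\rho(t)\) is nonnegative with unit mass, and \(\|e(t)\|^2=O(\exp(-\alpha t))\).

The choice \(z_0=1\), \(\psi=\rho^\star\) satisfies \eqref{eq:init} for every \(\rho_0\). So does the choice
\begin{align}
z_0\psi=\min\bigl\{\rho^\star,\ (e_0)_-+\|e_0\|\rho^\star\bigr\},\label{eq:choice}
\end{align}
with \(\psi=\rho^\star\) if \(e_0=0\). For \eqref{eq:choice},
\[
\|e(t)\|^2\le C\exp(-\alpha t)\|e_0\|^2,
\]
with \(C\) independent of \(\rho_0\).
\end{theorem}

\begin{proof}
Since \(\rho=f+\rho^\star-z\psi\), we have
\[
\nabla\cdot(\rho u+J_d)=\nabla\cdot(uf-\nu\sigma^2\nabla f)+\kappa\sigma f+\dot z\psi.
\]
Also \(\partial_t\rho=\partial_tf-\dot z\psi\). Thus \eqref{eq:rho} holds if and only if \(f\) solves the unperturbed equation \eqref{eq:cl}. This proves existence and uniqueness. Each term of \(J_d\) vanishes outside \(U\).

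By \eqref{eq:init}, \(f(0)\) is nonnegative and lies in \(L^2(\K(0))\). Hence \(f\ge0\). The functions \(z\) and \(\int f\) have the same derivative and the same initial value, so \(z=\int f\in[0,z_0]\). It follows that \(\int\rho=1\) and \(\rho\ge\rho^\star-z_0\psi\ge0\). Moreover, \(e=f-\psi\int f\), and therefore
\[
\|e(t)\|\le C\bigl(1+|\Omega|^{1/2}\|\psi\|\bigr)\exp(-\alpha t/2)\|e_0+z_0\psi\|.
\]

Both choices satisfy \eqref{eq:init}, because \((e_0)_-\le\rho^\star\). For \eqref{eq:choice}, put \(\delta:=\min\{1,\|e_0\|\}\). Then \(z_0\psi\ge\delta\rho^\star\), so \(z_0\ge\delta\). On the other hand, \(\|z_0\psi\|\le\delta(1+\|\rho^\star\|)\). Consequently,
\[
\|\psi\|\le1+\|\rho^\star\|,\qquad\|e_0+z_0\psi\|\le(2+\|\rho^\star\|)\|e_0\|,
\]
which gives the uniform estimate.
\end{proof}

\section{Illustrative Example}\label{sec:example}
Let \(\Omega\) be the unit disk in \(\R^2\), and let
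\[
u(x)=-(1-|x|^2)x,\qquad\nabla\cdot u=4|x|^2-2.
\]
Fix \(0<r_d<r_\sigma<1\). Let \(\sigma\) be the square of a smooth function with values in \([0,1]\) that equals \(1\) for \(|x|\le r_d\) and is positive exactly for \(|x|<r_\sigma\).

\subsection{Errors on the Whole Domain}
Take \(\K\equiv\Omega\). The equilibria are the origin and the points of the unit circle, so \eqref{eq:equilibria} gives \(\Lambda=2\). Condition \eqref{eq:KMdamp} therefore fails, and the theorem of \cite{KM} does not apply for any gain.

For \(\Phi(x)=2|x|^2/r_d^2\), we compute
\[
D_u\Phi-\nabla\cdot u=-2+4(1-|x|^2)\Bigl(1-\frac{|x|^2}{r_d^2}\Bigr)\le-2+4\sigma.
\]
This is a \((2,4)\)-weight with \(L=4/r_d^2\). For all \(\kappa,\nu>0\), Theorem~\ref{thm:main}(a) gives the rate
\[
\alpha=\min\Bigl\{2,\ \frac{\kappa}{1+2\nu r_d^{-4}}\Bigr\}.
\]
By Theorem~\ref{thm:converse}, no rate above \(2\) is attainable, so this rate is optimal once \(\kappa\ge2+4\nu r_d^{-4}\). By Theorem~\ref{thm:main}(b), the flux \eqref{eq:fick} stabilizes all balanced errors for every \(\nu>0\).

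\subsection{Errors Away from the Boundary}
Take \(\K\equiv\{|x|\le R\}\), with \(r_\sigma\le R<1\). All relevant characteristics enter \(\{|x|\le r_d\}\) within a fixed time and remain there. Thus \eqref{eq:KMdamp} holds with \(m_T/T\to1\) as \(T\to\infty\).

We have \(\E_T\ge-2T\) everywhere, and \(\E_T+2\kappa\D_T=(2\kappa-2)T\) at the origin. Hence \(\alpha_0(\kappa)=2\kappa-2\), and pure damping has no positive rate for \(\kappa\le1\). In contrast, for any \(\kappa>0\), Corollary~\ref{cor:KM} gives each rate below \(2\kappa\) when \(\nu>0\) is small enough. This cannot be improved. Indeed, by Proposition~\ref{prop:wp}(iii), a nonnegative solution satisfies \(\int e(t)\ge\exp(-\kappa t)\int e(0)\), which excludes every rate above \(2\kappa\).

\section{Conclusion}
Localized damping stabilizes the continuity equation at some gain exactly when the characteristics that avoid the actuator expand volume. Under the regularity and support hypotheses stated above, an arbitrarily small localized diffusive flux removes the gain threshold, and the expansion exponent is the supremum of the attainable rates. A dynamic controller achieves the rates of the damped closed loop with a confined flux, while preserving mass and positivity.

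Some questions are not settled here. We do not know whether \eqref{eq:cont} can be dropped from Theorem~\ref{thm:main} when \(0<\Lambda<\infty\). The rate in Theorem~\ref{thm:main}(b) involves a Harnack constant, and we have not determined its behavior as \(\nu\to0\). Pointwise bounds on the flux, density-dependent velocities, and moving or disconnected actuators for \(\kappa=0\) are also not treated.

\begin{thebibliography}{99}
\bibitem{BLR} C. Bardos, G. Lebeau, and J. Rauch, ``Sharp sufficient conditions for the observation, control, and stabilization of waves from the boundary,'' \emph{SIAM J. Control Optim.}, vol.~30, pp.~1024--1065, 1992.
\bibitem{Schenck} E. Schenck, ``Exponential stabilization without geometric control,'' arXiv:1011.1699, 2010.
\bibitem{KM} C. Kitsos and I. R. Manchester, ``Localized stabilization of transport PDEs by interior flux feedback,'' arXiv:2608.06249, 2026.
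\bibitem{DMR} M. Duprez, M. Morancey, and F. Rossi, ``Approximate and exact controllability of the continuity equation with a localized vector field,'' \emph{SIAM J. Control Optim.}, vol.~57, 2019.
\bibitem{PR} N. Pogodaev and F. Rossi, ``Trajectory stabilization of nonlocal continuity equations by localized controls,'' arXiv:2403.02837, 2024.
\bibitem{AH} K. Ammari and T. Hmidi, ``Ergodicity effects on transport-diffusion equations with localized damping,'' arXiv:2004.07712, 2020.
\bibitem{EA} U. Eren and B. A\c{c}{\i}kme\c{s}e, ``Velocity field generation for density control of swarms using heat equation and smoothing kernels,'' \emph{IFAC-PapersOnLine}, vol.~50, no.~1, 2017.
\bibitem{ECB} M. Emerick, S. P. Chhatoi, and B. Bamieh, ``On distributed control of continuum swarms: Local controllers as differential operators,'' arXiv:2604.25187, 2026.
\bibitem{HKL} D. Han-Kwan and M. L\'eautaud, ``Geometric analysis of the linear Boltzmann equation I. Trend to equilibrium,'' arXiv:1401.8227, 2014.
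\bibitem{EM} J. Evans and I. Moyano, ``Quantitative rates of convergence to equilibrium for the degenerate linear Boltzmann equation on the torus,'' arXiv:1907.12836, 2019.
\bibitem{DHHM} H. Dietert, F. H\'erau, H. Hutridurga, and C. Mouhot, ``Quantitative geometric control in linear kinetic theory,'' arXiv:2209.09340, 2022.
\bibitem{Porretta} A. Porretta, ``Decay rates of convergence for Fokker--Planck equations with confining drift,'' arXiv:2210.11090, 2022.
\bibitem{CL} C. Chicone and Y. Latushkin, \emph{Evolution Semigroups in Dynamical Systems and Differential Equations}. Amer. Math. Soc., 1999.
\bibitem{KL} B. K. Kwa\'sniewski and A. Lebedev, ``Variational principles for spectral radius of weighted endomorphisms of \(C(X,D)\),'' \emph{Trans. Amer. Math. Soc.}, vol.~373, pp.~2659--2698, 2020.
\bibitem{Nash} J. Nash, ``Continuity of solutions of parabolic and elliptic equations,'' \emph{Amer. J. Math.}, vol.~80, pp.~931--954, 1958.
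\bibitem{KMN} O. Kavian, S. Mischler, and M. Ndao, ``The Fokker--Planck equation with subcritical confinement force,'' arXiv:1512.07005.
\bibitem{HM} M. Hairer and J. C. Mattingly, ``Yet another look at Harris' ergodic theorem for Markov chains,'' in \emph{Seminar on Stochastic Analysis, Random Fields and Applications VI}. Birkh\"auser, 2011, pp.~109--117.
\bibitem{CM} J. A. Ca\~nizo and S. Mischler, ``Harris-type results on geometric and subgeometric convergence to equilibrium for stochastic semigroups,'' arXiv:2110.09650, 2021.
\bibitem{DL} R. J. DiPerna and P.-L. Lions, ``Ordinary differential equations, transport theory and Sobolev spaces,'' \emph{Invent. Math.}, vol.~98, pp.~511--547, 1989.
\bibitem{LL} C. Le Bris and P.-L. Lions, ``Existence and uniqueness of solutions to Fokker--Planck type equations with irregular coefficients,'' \emph{Comm. Partial Differential Equations}, vol.~33, pp.~1272--1317, 2008.
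\bibitem{AS} D. G. Aronson and J. Serrin, ``Local behavior of solutions of quasilinear parabolic equations,'' \emph{Arch. Rational Mech. Anal.}, vol.~25, pp.~81--122, 1967.
\bibitem{Bog} M. E. Bogovskii, ``Solution of the first boundary value problem for the equation of continuity of an incompressible medium,'' \emph{Soviet Math. Dokl.}, vol.~20, pp.~1094--1098, 1979.
\end{thebibliography}

\end{document}
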